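# A short proof of bounded regret of exploration in average reward Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boone and Gaujal (2025) state three guarantees for `KLUCRL` with episodes ended by the Vanishing Multiplicative rule: a minimax regret bound, a model dependent regret of O(log T log log T), and a regret of exploration of O(log T). We give a short proof of their theorem, based on a counting argument along shortest paths and a likelihood inequality. It improves the last two bounds to O(log T) and O(1). We also correct the statement in two places. The minimax bound is false for the shortest episodes it allows, and we determine the episode lengths for which its rate in T holds. The bound on the regret of exploration needs a condition on the reward prior, which the original proof uses implicitly.

## 1. Introduction

Optimistic algorithms for average reward Markov decision processes, such as `UCRL2` (Jaksch et al., 2010) and `KLUCRL` (Filippi et al., 2010), keep their policy until some visit count doubles. Their periods of sub-optimal play therefore lengthen over time. Boone and Gaujal (2023) introduced the **regret of exploration** to measure this effect, and made it logarithmic on models with deterministic transitions. Boone and Gaujal (2025), cited below as [BG], treat random transitions by ending an episode once a visit count has grown by a vanishing fraction.

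Their analysis is long. It relies on a coherence lemma, proved through tail bounds on optimal and sub-optimal time segments, and on a perturbative study of how KL balls move when samples are added.

**Contribution.** We replace the coherence lemma by a counting argument (Lemma 7), and the perturbative study by the fact that the empirical law maximizes the likelihood (Lemma 9). One Bellman inequality, averaged over one recurrent class, connects the two. No result of [BG] is used in the proof. The regret of exploration turns out to be bounded, and the log log T factor, whose removal [BG] leave open, disappears.

The overall plan comes from [BG]. They separate the visit rates of optimal and non-optimal pairs, show that the confidence regions of the latter shrink faster than those of the former move, and turn the reachability of under-sampled pairs into regret bounds. The view of an exploration phase as a random walk with negative drift appears, for bandits, in Boone (2023).

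## 2. Preliminaries

**General notations.** We write $qh$ for the mean of a vector $h$ under a law $q$, and $\mathrm{sp}(h)=\max h-\min h$. The Kullback–Leibler divergence is $\mathrm{KL}$, or $\mathrm{kl}$ for Bernoulli laws. We set $\ell_t=\log(2et)$.

### 2.1. Markov decision processes and their classes

The model $M=(r,p)$ has $S$ states, at most $A$ actions per state, a set $\mathcal Z$ of state-action pairs, and Bernoulli rewards. It is communicating, with diameter at most $D\ge1$. Its least positive transition probability is $p_{\min}$.

The pair played at time $t$ is $Z_t=(S_t,A_t)$. The number of plays of $z$ before time $t$ is $N_z(t)$, and $N_z^+(t)=\max\{1,N_z(t)\}$. Each pair carries an i.i.d. sequence of samples (reward, next state), read in order. At a stopping time, the unread samples are again i.i.d.

Let $g^*$ and $h^*$ be the optimal gain and bias. The Bellman gaps and the regret are
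$$\Delta^*(s,a)=g^*+h^*(s)-r(s,a)-p(s,a)h^*,\qquad \mathrm{Reg}(T)=\mathbf E\sum_{t=1}^T\Delta^*(Z_t).$$
It is classical that $\mathrm{sp}(h^*)\le D$ and $0\le\Delta^*\le1+D$.

A law $\mu$ on pairs is **stationary** for a kernel $q$ if $\sum_a\mu(s,a)=\sum_z\mu(z)q(s|z)$ for all $s$. In that case, for every $h$,
$$\sum_{s,a}\mu(s,a)\big(q(s,a)h-h(s)\big)=0.\tag{1}$$

A **class** of a deterministic policy is the set of pairs it plays on one of its recurrent classes in $M$. A class $\mathcal C$ carries a unique stationary law $\mu_{\mathcal C}$, which is positive on $\mathcal C$. Its gain is $g(\mathcal C)=\mu_{\mathcal C}r$. By (1), $g^*-g(\mathcal C)=\mu_{\mathcal C}\Delta^*$. No class strictly contains another.

### 2.2. `KLUCRL` with the vanishing multiplicative rule

The prior is a closed set $\mathcal M^0=\prod_z(\mathcal R_z^0\times\mathcal P_z^0)$ that contains $M$. The confidence region is $\mathcal M(t)=\prod_z\mathcal Q_z(t)$, where $\mathcal Q_z(t)$ consists of all $(x,q)\in\mathcal R_z^0\times\mathcal P_z^0$ such that
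$$N_z(t)\,\mathrm{kl}(\hat r_z(t),x)\le\ell_t,\qquad N_z(t)\,\mathrm{KL}(\hat p_z(t)\|q)\le S\ell_t.$$
Here $\hat r_z(t)$ and $\hat p_z(t)$ are the empirical estimates. When an episode starts at time $t$, Extended Value Iteration solves
$$\tilde g_t+\tilde h_t(s)=\max_a\ \max_{(x,q)\in\mathcal Q_{s,a}(t)}\{x+q\tilde h_t\}\qquad\text{for all }s.\tag{2}$$
The maximizers define the policy $\pi_t$ of the episode, and optimistic parameters $\tilde r_t(z),\tilde p_t(z)$ on its pairs. As in [BG], the solution is exact. One exists whenever $\mathcal M(t)$ contains a communicating model (Schweitzer, 1987). Otherwise the policy may be arbitrary. Ties may be broken in any way.

Fix a non-increasing $f:\mathbf N\to(0,1]$. After $t_k$, the next episode starts at the first time $t=t_{k+1}$ such that
$$N_z(t)>(1+f(t_k))\,N_z^+(t_k)\qquad\text{for }z=(S_t,\pi_{t_k}(S_t)).\tag{VM}$$
Let $\underline t$ be the start of the episode containing $t$. The rule has three direct consequences.

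- **(E1)** The rule cannot trigger at time $t$ unless $S_t$ was visited earlier in the episode.
- **(E2)** $N_{Z_t}(t)\le2N^+_{Z_t}(\underline t)$, and episode $k$ plays each pair $z$ at most $f(t_k)N_z(t_k)+3$ times.
- **(E3)** $t_{k+1}\le2t_k+3S$. Hence $\underline t\ge t/3$ for $t\ge9S$.

For $\epsilon\ge0$, call a time $t$ **$\epsilon$-good** if $\mathcal M(t)$ contains a model $(r',p)$ with $\|r'-r\|_\infty\le\epsilon$. Thus $0$-good means $M\in\mathcal M(t)$. The next two lemmas are routine and are proved in Appendix A.1.

**Lemma 1 (Confidence).** *For $t\ge3$, the probability that some time in $[t/3,t]$ is not $\epsilon$-good is*

- *$O(SA\log^2(t)/t)$ if $\epsilon=0$;*
- *at most $SA(1+\epsilon^{-2})/t$ if $\epsilon>0$ and $[r(z)-\epsilon,r(z)+\epsilon]\subseteq\mathcal R_z^0$ for all $z$.*

*Almost surely, all large times are $0$-good.*

**Lemma 2 (Optimism).** *Suppose that an episode starts at an $\epsilon$-good time $t$, and set $b_z(t)=3D\sqrt{S\ell_t/N_z^+(t)}$.*

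- *(a) We have $\tilde g_t\ge g^*-\epsilon$ and $\mathrm{sp}(\tilde h_t)\le D$.*
- *(b) If $z$ is a pair of $\pi_t$ and $\mathrm{sp}(h)\le D$, then $\tilde r_t(z)+\tilde p_t(z)h\le r(z)+p(z)h+\epsilon+b_z(t)$.*
- *(c) Every class $\mathcal C$ of $\pi_t$ satisfies $\tilde g_t\le g(\mathcal C)+\epsilon+\max_{z\in\mathcal C}b_z(t)$.*

## 3. The regret of exploration on non-degenerate models

Both definitions below are from [BG].

**Definition 3 (Regret of exploration).** The start $t_k$ of an episode is an **exploration time** if the preceding policy has gain $g^*$ from $S_{t_k}$, while the new policy can reach a pair of positive gap. If $\tau_1<\tau_2<\cdots$ are the exploration times, then
$$\mathrm{RegExp}(T)=\limsup_{i\to\infty}\ \mathbf E\sum_{t=\tau_i}^{\tau_i+T}\Delta^*(Z_t).$$

The $\tau_i$ are stopping times. To make them finite, [BG] restrict attention to *explorative* models. We do not need this restriction, and count the sum as zero when $\tau_i=\infty$.

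**Definition 4 (Non-degeneracy).** The model is **non-degenerate** if exactly one policy $\pi$ has gain and bias satisfying
$$g^\pi(s)=\max_ap(s,a)g^\pi,\qquad g^\pi(s)+h^\pi(s)=\max_a\{r(s,a)+p(s,a)h^\pi\}$$
at every state, and this policy is unichain.

We use only the following consequence, proved in Appendix B.

**Lemma 5.** *A non-degenerate model has exactly one class of gain $g^*$.*

This class is denoted $\mathcal Z^{**}$, and its set of states $\mathcal S^{**}$. Its pairs are called **optimal** and have zero gap. All other classes are called **sub-optimal**.

## 4. Bounded regret of exploration under the vanishing multiplicative rule

**Theorem 6 (Main result).** *Run `KLUCRL` with* (VM) *on $M\in\mathcal M^0$.*

1. Minimax. *For a universal constant $C$ and all $T\ge2$,*
$$\mathrm{Reg}(T)\le C\Big(DS\sqrt{AT\log T}+\frac{DSA\log T}{f(T)}+SA\log^3T\Big).$$
*If $f(t)=\Omega(\sqrt{A\log(t)/t})$, this is $O(DS\sqrt{AT\log T})$ as $T\to\infty$.*
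2. Model dependent. *If $M$ is non-degenerate and* (I1) *holds, then $\mathrm{Reg}(T)=O(\log T)$.*
3. Regret of exploration. *If $M$ is non-degenerate,* (I1)–(I3) *hold and $f(t)=O(1/\log t)$, then $\sup_T\mathrm{RegExp}(T)<\infty$.*

**Assumption (Interior conditions).** For every pair $z$:

- **(I1)** $r(z)$ is an interior point of $\mathcal R_z^0\subseteq\mathbf R$. In particular, $0<r(z)<1$.
- **(I2)** Every $q\in\mathcal P_z^0$ satisfies $\mathrm{supp}\,q\subseteq\mathrm{supp}\,p(z)$.
- **(I3)** The prior does not cap the reward: $[r(z),1]\subseteq\mathcal R_z^0$.

**Comment 1.** Theorem 7 of [BG] has $O(\log T\log\log T)$ in assertion 2, and also assumes (I2) there. In assertion 3, it has $O(\log T)$ and requires $f(t)=o(1/\log t)$.

**Comment 2.** That theorem claims the minimax rate for every $f(t)=\Omega(t^{-1/2})$. We do not prove this, because it is false. For $f(t)=t^{-1/2}$, Proposition 10 gives four-state models with regret $\Omega(\sqrt T\log T)$. The rate $\sqrt{T\log T}$ holds when $f(t)=\Omega(\sqrt{\log(t)/t})$, and fails when $f(t)=o(\sqrt{\log(t)/t})$.

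**Comment 3.** Assumption 4 of [BG] consists of (I1) and (I2), with (I1) spelled out as $0<r(z)<1$. This matches the case $\mathcal R_z^0=[0,1]$, where (I3) is automatic. Their proof also relies on the absence of a cap: in their Appendix D.2.2, the largest plausible reward saturates the KL constraint. Some such condition is needed, since $0<r(z)<1$ and (I2) alone allow a linear regret of exploration (Proposition 11). Convex priors with caps are covered unless they create an exact tie (Proposition 12). We do not claim assertion 3 for other capped priors.

**Outline of the proof.** Assertion 1 follows the usual `UCRL2` analysis (Appendix A.2). For the rest, $M$ is non-degenerate. Section 4.1 shows that if one marks a pair in each sub-optimal class of the current policy, the regret is at most proportional to the number of plays of marked pairs. Marking the pairs with $O(\log t)$ samples gives assertion 2 (Section 4.2). Marking the pairs whose confidence regions have not yet shrunk gives assertion 3 (Sections 4.3 and 4.4).

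### 4.1. From witnesses to regret

Let $\tau$ be a stopping time at which an episode starts. At each episode start $t_k\ge\tau$, choose a set $W_k\subseteq\mathcal Z$ of **witnesses**, determined by the history. The episode is **covered** if $W_k$ meets every sub-optimal class of its policy. A time $t$ in episode $k$ is **charged** if $Z_t\in W_k$ or if the episode is not covered.

Among the times $\tau,\dots,\tau+T$, let $U_T$ count those with $Z_t\notin\mathcal Z^{**}$, and let $V_T$ count the charged ones.

**Lemma 7 (Witnesses).** *Let $K=3S\,p_{\min}^{-3S}$. Then $\mathbf EU_T\le K(1+\mathbf EV_T)$. Almost surely, $U_T\le2KV_T+O(1)$ as $T\to\infty$.*

*Proof.* Replacing $W_k$ by $\mathcal Z$ in uncovered episodes, we may assume that all episodes are covered. Call a time $t$ *settled* if $\mathcal Z^{**}$ is a class of the current policy and $S_t\in\mathcal S^{**}$. Then $Z_t\in\mathcal Z^{**}$ and $S_{t+1}\in\mathcal S^{**}$. So the unsettled times of an episode form an initial segment of it.

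The *target* of an episode consists of the states where its policy plays a witness, together with $\mathcal S^{**}$ if $\mathcal Z^{**}$ is one of its classes. The target meets every recurrent class. Hence the distance $d(s)$ from $s$ to the target, in the transition graph of the policy, is at most $S-1$. At a time that is neither settled nor charged, $d(S_t)\ge1$.

Call an unsettled time $t$ *lucky* if it is charged or if $d(S_{t+1})<d(S_t)$, where $d$ refers to the episode of $t$. Given the history, this has probability at least $p_{\min}$.

(**STEP 1**) *If $3S$ successive terms of the list of unsettled times are lucky, then one of them is charged.*

Suppose that none is charged, and group these times by episode. Along a group, $d(S_t)$ decreases strictly within $\{1,\dots,S-1\}$. So there are at least four groups, and the second and third contain all the unsettled times of their episodes.

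Each of these two groups has the form $\{t_k,\dots,u-1\}$, with $d(S_{t_k})>\dots>d(S_u)$. These states are distinct, so by (E1) the time $u$ still belongs to episode $k$. It is therefore settled.

Applied to the second group, this shows that the third group is preceded by a settled time, and so starts in $\mathcal S^{**}$. Applied to the third group, it shows that $\mathcal Z^{**}$ is a class of that group's policy. So the first time of the third group is settled, a contradiction.

(**STEP 2**) *Counting.*

Cut the list of unsettled times from $\tau$ on into blocks of $3S$. A block, complete or not, is a *success* if all its times are lucky. Given the history at its first time, this has probability at least $\theta=p_{\min}^{3S}$.

Let $J$ be the number of blocks started by time $\tau+T$, so that $U_T\le3SJ$. All but the last are complete and lie in the window. By STEP 1, at most $V_T+1$ of the $J$ blocks are successes. The event $\{j\le J\}$ is known when block $j$ starts, so $\theta\,\mathbf EJ\le1+\mathbf EV_T$. By the strong law for bounded martingale differences, $\theta J/2\le V_T+O(1)$ almost surely. ∎

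### 4.2. Model dependent regret and visit rates

*Proof of Theorem 6, assertion 2.* Take $\gamma>0$ such that all sub-optimal classes have gain at most $g^*-\gamma$. By (I1), the second bound of Lemma 1 applies to some $\epsilon\in(0,\gamma/4]$. Use Lemma 7 with $\tau=1$ and
$$W_k=\{z:N_z^+(t_k)\le c\,\ell_{t_k}\},\qquad c=36D^2S/\gamma^2.$$

If $t_k$ is $\epsilon$-good, Lemma 2(a,c) shows that each sub-optimal class of $\pi_{t_k}$ has a pair with $b_z(t_k)\ge\gamma/2$. That pair is in $W_k$, so the episode is covered. By (E2), a witness $z$ played at time $t$ has $N_z(t)\le2c\,\ell_t$. Therefore
$$V_{T-1}\le SA(2c\,\ell_T+1)+\sum_{t=1}^T\mathbf 1(\underline t\text{ is not }\epsilon\text{-good}).\tag{3}$$
By (E3) and Lemma 1, the last sum has expectation $O(\log T)$. Hence $\mathrm{Reg}(T)\le(1+D)\,\mathbf EU_{T-1}=O(\log T)$. ∎

**Lemma 8 (Visit rates).** *Under* (I1), *there is a deterministic $\lambda\ge1$ such that almost surely, for all large $t$,*
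$$N_z(t)\le\lambda\ell_t\quad\text{for }z\notin\mathcal Z^{**},\qquad N_z(t)\ge t/\lambda\quad\text{for }z\in\mathcal Z^{**}.$$

*Proof.* The last sum in (3) is almost surely bounded, so Lemma 7 gives the first estimate. The numbers of arrivals at a state and of departures from it differ by at most one. By the law of large numbers, every limit point of $(N_z(t)/t)_z$ is thus stationary for $p$. It is supported on $\mathcal Z^{**}$, so it equals $\mu_{\mathcal Z^{**}}$, which is positive there. ∎

### 4.3. Shrinking from a likelihood inequality

The next lemma is deterministic. It says that a KL ball built from $O(\log t)$ samples moves strictly inside itself once it receives a constant number of typical new samples.

**Lemma 9 (Shrinking).** *Let $q$ be a law on a finite set, and let $\lambda,\alpha\ge1$. There are $\delta,m_0>0$ such that the following holds for all $\ell\ge2$, $1\le n\le\lambda\ell$ and $m\ge m_0$.*

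*Given $X_1,\dots,X_{n+m}\in\mathrm{supp}\,q$, let $\hat q$, $\nu$ and $\hat q'$ be the empirical laws of the first $n$ points, of the last $m$, and of all of them. If $\|\hat q-q\|_1\le\delta$ and $\|\nu-q\|_1\le\delta$, then for every law $x$,*
$$(n+m)\,\mathrm{KL}(\hat q'\|x)\le\alpha(\ell+2)\quad\Longrightarrow\quad n\,\mathrm{KL}(\hat q\|x)\le\alpha\ell-1.$$

*Proof.* We have $\mathrm{KL}(a\|b)\to0$ as $a,b\to q$ with $\mathrm{supp}\,a\subseteq\mathrm{supp}\,q$. Choose $\rho>0$ so that this divergence is at most $1/(2\lambda)$ when $a$ and $b$ are within $2\rho$ of $q$. Then choose $\delta\le\rho$ so that it is at most $\rho^2/4$ when they are within $\delta$.

Suppose that $x$ satisfies the premise but not the conclusion. Then $\mathrm{KL}(\hat q\|x)>\ell/(2n)\ge1/(2\lambda)$. So $\|x-q\|_1>2\rho$, and $\mathrm{KL}(\nu\|x)\ge\rho^2/2$ by Pinsker's inequality. Since $\hat q'$ maximizes the likelihood of the whole sample,
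$$(n+m)\,\mathrm{KL}(\hat q'\|x)\ \ge\ \sum_{j=1}^{n+m}\log\frac{\hat q(X_j)}{x(X_j)}\ =\ n\,\mathrm{KL}(\hat q\|x)+m\big(\mathrm{KL}(\nu\|x)-\mathrm{KL}(\nu\|\hat q)\big).$$
The right side exceeds $\alpha\ell-1+m\rho^2/4$. With $m_0=12\alpha/\rho^2$, this contradicts the premise. ∎

### 4.4. Bounding the regret of exploration

*Proof of Theorem 6, assertion 3.* Take $\lambda$ from Lemma 8. Take $\delta,m_0$ such that Lemma 9 holds for every reward law with $\alpha=1$ and for every transition law with $\alpha=S$. Set $B=3+\lambda\sup_tf(t)\ell_t$, which is finite.

Fix $T$. Write $\tau=\tau_i$, and let $\sigma$ be the start of the episode preceding $\tau$.

(**STEP 1**) *Choice of the witnesses.*

Call an integer $m\ge0$ *typical* for $z$ if $m\ge\max\{m_0,4B/\delta\}$ and the first $m$ samples of $z$ unread at time $\tau$ have empirical reward and transition laws within $\delta/2$ of the true ones, in $\|\cdot\|_1$.

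Let $Y_z$ be the number of integers that are not typical for $z$. Its law does not depend on $i$ or $T$. By Hoeffding's inequality, the probability that $m$ is not typical decays exponentially in $m$, so $\mathbf EY_z<\infty$. For $t_k\ge\tau$, set
$$W_k=\{z\notin\mathcal Z^{**}:\ N_z(t_k)-N_z(\tau)\text{ is not typical for }z\}.$$
This set is determined by the history at time $t_k$.

In STEPS 2 and 3, we fix an outcome with infinitely many exploration times, on which the law of large numbers and the almost sure claims of Lemmas 1 and 8 hold. We let $t=t_k$ be any episode start in $[\tau,\tau+T]$. Limits are taken as $i\to\infty$.

By (E3), $\sigma\to\infty$. For large $i$, we have $t\le3\sigma$, hence $\ell_t\le\ell_\sigma+2$, and both $\sigma$ and $t$ are $0$-good. By (E2), each episode from $\sigma$ on plays each non-optimal pair at most $B$ times.

(**STEP 2**) *For large $i$, every non-optimal pair $z\notin W_k$ of $\pi_t$ satisfies*
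$$\big(\tilde r_t(z)+\sigma^{-1/4},\ \tilde p_t(z)\big)\in\mathcal Q_z(\sigma).\tag{4}$$

Such a pair has been played since $\tau$. For large $i$, it is therefore one of the pairs played infinitely often. So $n=N_z(\sigma)$ tends to infinity, and the empirical laws of $z$ at time $\sigma$ tend to the true ones.

The samples of $z$ read during $[\sigma,t)$ consist of a typical number $m$ of samples read since $\tau$, and at most $B$ others. Their empirical laws are within $\delta/2+2B/m\le\delta$ of the true ones. Writing $x=\tilde r_t(z)$ and $\hat r=\hat r_z(\sigma)$, Lemma 9 gives
$$n\,\mathrm{kl}(\hat r,x)\le\ell_\sigma-1,\qquad n\,\mathrm{KL}(\hat p_z(\sigma)\|\tilde p_t(z))\le S\ell_\sigma-1.\tag{5}$$

We use the spare unit in the first inequality to raise the reward. Define $x'$ by $1-x'=e^{-1/n}(1-x)$. Every $y\in[x,x']$ satisfies $n\,\mathrm{kl}(\hat r,y)\le n\,\mathrm{kl}(\hat r,x)+1\le\ell_\sigma$. It also lies in $\mathcal R_z^0$ by (I3), because $x$ is the largest plausible reward at time $t$ and so $x\ge r(z)$. Finally,
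$$(1-\hat r)\log\frac1{1-x}\le\mathrm{kl}(\hat r,x)+\log2\le\frac{\ell_\sigma}n+\log2=o(\ell_\sigma).$$
Since $\hat r\to r(z)<1$, this gives $1-x\ge\sigma^{-o(1)}$. As $n\le\lambda\ell_\sigma$, we get $x'-x\ge(1-x)/(2n)\ge\sigma^{-1/4}$, which proves (4).

(**STEP 3**) *For large $i$, episode $k$ is covered.*

Let $\eta$ be the largest of the $b_z(\sigma)$ and $b_z(t)$ over $z\in\mathcal Z^{**}$. By Lemma 8, $\eta=O(\sqrt{\ell_\sigma/\sigma})$. The policy $\pi_\sigma$ has gain $g^*$ from $S_\tau$, so $\mathcal Z^{**}$ is one of its classes. By Lemma 2(c), $\tilde g_\sigma\le g^*+\eta$.

Suppose that a sub-optimal class $\mathcal C$ of $\pi_t$ contains no witness. For $z=(s,a)\in\mathcal C$, evaluate the new optimistic parameters against the old bias:
$$\psi(z)=\tilde r_t(z)+\tilde p_t(z)\tilde h_\sigma-\tilde h_\sigma(s).$$
Equation (2) at time $\sigma$ bounds $\psi$ in two ways.

- If $z\notin\mathcal Z^{**}$, then $\psi(z)\le\tilde g_\sigma-\sigma^{-1/4}$, by (4).
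- If $z\in\mathcal Z^{**}$, then $\psi(z)\le\tilde g_\sigma+\eta$, by Lemma 2(b) and $M\in\mathcal M(\sigma)$.

By (I2), $\mathcal C$ is closed under $\tilde p_t$, so it carries a law $\mu$ that is stationary for $\tilde p_t$. Applying (1) to $\tilde h_t$ and to $\tilde h_\sigma$, we obtain
$$g^*\le\tilde g_t=\mu\tilde r_t=\mu\psi\le g^*+2\eta-\sigma^{-1/4}\mu(\mathcal C\setminus\mathcal Z^{**}).\tag{6}$$

The set $\mathcal C\setminus\mathcal Z^{**}$ is non-empty, and some pair of $\mathcal C$ has mass at least $1/S$. A shortest path in $M$ from that pair to $\mathcal C\setminus\mathcal Z^{**}$, under $\pi_t$, has fewer than $S$ transitions, all made from optimal pairs. On optimal pairs $\tilde p_t\to p$, so these transitions eventually have probability at least $p_{\min}/2$ under $\tilde p_t$. Stationarity gives $\mu(\mathcal C\setminus\mathcal Z^{**})\ge(p_{\min}/2)^S/S$. Since $\eta=o(\sigma^{-1/4})$, this contradicts (6).

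(**STEP 4**) *Conclusion.*

Distinct episodes that play $z$ start with distinct values of $N_z$. So $z$ is played as a witness in at most $Y_z$ episodes. Together with STEP 3, this shows that almost surely $V_T\le B\sum_zY_z$ for all large $i$.

The probability that this inequality fails thus tends to zero, and $V_T\le T+1$ always. Hence $\limsup_i\mathbf EV_T\le B\sum_z\mathbf EY_z$. By Lemma 7,
$$\mathrm{RegExp}(T)\le(1+D)\,K\Big(1+B\sum_z\mathbf EY_z\Big),$$
and the right side does not depend on $T$. ∎

## 5. Beyond interior models

The support condition (I2) enters the proof once, to make $\mathcal C$ closed under the optimistic kernel. Assertion 2 does not use it, and so needs no prior knowledge of the transitions. We do not know whether assertion 3 holds without it.

## Appendix A. Standard estimates and the minimax regret

### A.1. Proofs of Lemmas 1 and 2

We quote two concentration inequalities for i.i.d. samples. For the empirical means $\hat r_n$ of a Bernoulli law of mean $r$, and for $y>1$ and $t\ge2$ (Garivier, 2013, Theorem 1),
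$$\mathbf P\big(\exists n\le t:\ n\,\mathrm{kl}(\hat r_n,r)\ge y\big)\le2e\lceil y\log t\rceil e^{-y}.\tag{7}$$
For the empirical laws $\hat p_n$ of a law $p$ on $S\ge2$ points, and for $y>0$ (Jonsson et al., 2020, Proposition 1),
$$\mathbf P\Big(\exists n\ge1:\ n\,\mathrm{KL}(\hat p_n\|p)>y+(S-1)\log\big(e(1+\tfrac n{S-1})\big)\Big)\le e^{-y}.\tag{8}$$

*Proof of Lemma 1.* For $u\in[t/3,t]$, we have $\ell_u\ge\log t$ and $N_z(u)\le u-1$. Take $y=\log t$ and fix a pair. By (8), its true transition law is plausible at all such $u$, except with probability $1/t$. By (7), so is its true reward, except with probability $O(\log^2(t)/t)$. A union bound proves the first claim. Borel–Cantelli along $t=3^j$ proves the last.

For the second claim, we use a slack as in the analysis of KL-UCB (Lattimore and Szepesvári, 2020, Chapter 10). Suppose that the interval $\{x:n\,\mathrm{kl}(\hat r_n,x)\le\log t\}$ lies strictly below $r-\epsilon$. For $a\le b\le c$ we have $\mathrm{kl}(a,c)\ge\mathrm{kl}(a,b)+\mathrm{kl}(b,c)$. So $\hat r_n<r$ and $n\,\mathrm{kl}(\hat r_n,r)>\log t+2n\epsilon^2$. By Chernoff's bound, this has probability at most $e^{-2n\epsilon^2}/t$.

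The case of an interval above $r+\epsilon$ is symmetric. Summing over $n$, all these intervals meet $[r-\epsilon,r+\epsilon]$, except with probability $\epsilon^{-2}/t$. A union bound over pairs concludes. ∎

*Proof of Lemma 2.* Let $(r',p)\in\mathcal M(t)$ with $\|r'-r\|_\infty\le\epsilon$. By (2), $\tilde g_t+\tilde h_t(s)\ge r'(s,a)+p(s,a)\tilde h_t$ for all pairs. Averaging over a class of gain $g^*$ gives $\tilde g_t\ge g^*-\epsilon$.

Evaluating (2) at a maximizer of $\tilde h_t$ gives $\tilde g_t\le1$, so $p(s,a)\tilde h_t\le\tilde h_t(s)+1$. Optional stopping, under a policy that goes from $s$ to $s'$ in at most $D$ expected steps, yields $\tilde h_t(s')\le\tilde h_t(s)+D$. This proves (a).

By Pinsker's inequality,
$$|\tilde r_t(z)-r'(z)|\le\sqrt{2\ell_t/N_z^+(t)},\qquad\|\tilde p_t(z)-p(z)\|_1\le2\sqrt{2S\ell_t/N_z^+(t)}.$$
Since $|(q-q')h|\le\frac12\mathrm{sp}(h)\|q-q'\|_1$, this proves (b). For (c), take $h=\tilde h_t$ in (b), so that the left side is $\tilde g_t+\tilde h_t(s)$, and average under $\mu_{\mathcal C}$. ∎

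### A.2. Proof of Theorem 6, assertion 1

We follow Jaksch et al. (2010). We have $\mathrm{Reg}(T)\le D+\sum_{t\le T}\mathbf E[g^*-r(Z_t)]$. By (E3) and Lemma 1, the times $t$ for which $\underline t$ is not $0$-good contribute $O(SA\log^3T)$. At the other times, Lemma 2(a,b) gives
$$g^*-r(Z_t)\le b_{Z_t}(\underline t)+p(Z_t)\tilde h_{\underline t}-\tilde h_{\underline t}(S_t).$$

By (E2), $N_{Z_t}(t)+1\le3N^+_{Z_t}(\underline t)$. With the Cauchy–Schwarz inequality, this gives
$$\sum_{t\le T}b_{Z_t}(\underline t)\le3D\sqrt{3S\ell_T}\sum_z\sum_{n=1}^{N_z(T+1)}n^{-1/2}\le6DS\sqrt{3AT\ell_T}.$$

In expectation, $p(Z_t)\tilde h_{\underline t}$ may be replaced by $\tilde h_{\underline t}(S_{t+1})$. The remaining terms then telescope to at most $D$ per episode. Each time a pair $z$ triggers (VM) by time $T$, the count $N_z^+$ has been multiplied by more than $1+f(T)$ during the episode. So the number of episodes is at most
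$$1+\frac{SA\log T}{\log(1+f(T))}\le1+\frac{2SA\log T}{f(T)}.\qquad∎$$

### A.3. The cost of short episodes is unavoidable

As in an example of Ortner (2010), we make the learner alternate between two equally good cycles. We add a slightly worse loop, which delays the alternation until $f$ is small.

**Proposition 10.** *There is a prior on four states, with a known deterministic communicating kernel and $\mathcal R_z^0=[0,1]$, and a constant $c>0$ with the following property. For all large $T$, some model in the prior satisfies*
$$\mathrm{Reg}(T)\ge\frac{c\log T}{f(T_0)+T^{-1/2}},\qquad T_0=\lfloor T/10^4\rfloor.$$

*Proof.* The states are $1,2,1',2'$, and the run starts at $1$. Set $\epsilon=3\sqrt{\ell_T/T}$. For $j\in\{1,2\}$, the actions are as follows.

| State | Action | Next state | Mean reward |
|---|---|---|---|
| $j$ | work | $j'$ | $0$ |
| $j'$ | return | $j$ | $1$ |
| $j$ | switch | $3-j$ | $0$ |
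| $1$ | loop | $1$ | $1/2-\epsilon$ |

Here $g^*=1/2$. The two switching pairs are played in turn, and their gaps sum to $1$. So it suffices to bound from below the number $L$ of switches up to time $T$.

By (1) and (2), $\tilde g_t$ is the largest optimistic mean reward of a cycle, and every cycle of $\pi_t$ attains it. After $n_j$ plays of work at $j$, the cycle $j\to j'\to j$ has optimistic mean $\frac12+\frac12(1-e^{-\ell_t/n_j})$. So an episode works at $j$ only if it starts with $n_j\le n_{3-j}$. It plays the loop only if the loop's optimistic reward exceeds $1/2$.

By (7) with $y=\ell_T/8$, with probability tending to one, the empirical means of the loop satisfy $|\hat r_n-(\frac12-\epsilon)|\le\frac14\sqrt{\ell_T/n}$ for all $n\le T$. We work on this event, with $T$ large.

(**STEP 1**) *The loop is played at most $T/4$ times.*

After $n$ plays, its optimistic reward is at most $\frac12-\epsilon+\sqrt{\ell_T/n}$. This is at most $\frac12$ once $n\ge T/9$. The claim follows from (E2).

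(**STEP 2**) *When the episode containing $T_0$ ends, $n_1,n_2\le n_0:=\sqrt{T\ell_T}$.*

Let $\sqrt T\le t\le T_0$, and let $n\le T_0$ be the count of the loop. Using $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$,
$$n\,\mathrm{kl}(\hat r_n,\tfrac12+\epsilon)\le5\big(\tfrac14\sqrt{\ell_T}+2\epsilon\sqrt n\big)^2\le5(0.31)^2\ell_T\le\tfrac12\ell_T\le\ell_t.$$
So the loop has optimistic reward at least $\frac12+\epsilon$. An episode starting at $t$ can then work at $j$ only if $n_j\le\ell_T/(2\epsilon)=n_0/6$. This bound on $n_j$ also holds for $t<\sqrt T$. The claim follows from (E2).

(**STEP 3**) *From then on, the counts grow slowly between switches.*

Consider a stretch of time without switches, spent on side $j$. Let $G$ be the value of $\max\{n_0,n_1,n_2\}$ at its beginning. Any episode that works during the stretch started with $n_j\le n_{3-j}\le G$. By (E2), $n_j$ stays at most $(1+f(T_0))G+3$. So $\log\max\{n_0,n_1,n_2\}$ grows by at most $f(T_0)+T^{-1/2}$ per stretch.

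If $L<T/4$, then STEP 1 leaves at least $T/2$ steps to the two work cycles, so $\max\{n_1,n_2\}$ reaches $T/8$. Hence
$$(L+1)\big(f(T_0)+T^{-1/2}\big)\ge\log\frac T{8n_0}\ge\frac13\log T.$$
If $L\ge T/4$, the same bound is immediate. ∎

## Appendix B. Proof of Lemma 5

Some class has gain $g^*$. Let $\mathcal C$ be any such class. Since $M$ is communicating, there are policies whose only class is $\mathcal C$, and they have constant gain $g^*$. Among them, choose $\pi$ maximizing $\sum_sh^\pi(s)$.

Suppose that $\xi=r(s,a)+p(s,a)h^\pi-g^*-h^\pi(s)>0$ for some pair. Let $\pi'$ play $a$ at $s$ and agree with $\pi$ elsewhere. By (1), a class of $\pi'$ containing $(s,a)$ would have gain above $g^*$. So every class of $\pi'$ is a class of $\pi$, and $\mathcal C$ is its only class.

The vector $u=h^{\pi'}-h^\pi$ vanishes on the states of $\mathcal C$ and solves $u=\xi\mathbf 1_{\{s\}}+P_{\pi'}u$, where $P_{\pi'}$ is the transition matrix of $\pi'$. Hence $u$ is $\xi$ times the expected number of visits to $s$ under $\pi'$. This contradicts the choice of $\pi$.

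So $\pi$ satisfies the equations of Definition 4, and $\mathcal C$ is the class of the only policy that does. ∎

## Appendix C. Priors that cap the rewards

This appendix is not used in Theorem 6.

**Proposition 11.** *There are a convex prior, a non-degenerate explorative model satisfying $0<r(z)<1$ and* (I2), *and a tie-breaking rule, such that $f(t)=1/t$ gives $\mathrm{RegExp}(T)=(T+1)/4$.*

*Proof.* Take one state and three actions, with means $\frac12,\frac14,\frac14$ and reward priors $\{\frac12\}$, $[0,\frac12]$, $[0,1]$. Raising the third mean alone can change the optimal action, so the model is explorative by the criterion of [BG, Appendix G].

Let $i_j=2^{2^j}$, and call $[\tau_{i_j},\tau_{i_j}+j]$ the $j$-th window. In a tie, prefer action 2 to action 1 at episode starts inside a window, and action 1 to action 2 otherwise.

Almost surely, all large times are $0$-good. From then on, action 2 is selected only inside windows, for at most four steps per episode. Thus $N_2=O(j^2)$ until window $j+1$ begins, while $\ell_t\ge2^j\log2$ from the start of window $j$. So $N_2(t)=o(\ell_t)$, and action 2 eventually has optimistic reward $\frac12$, like action 1.

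Action 3 is played infinitely often, since otherwise its optimistic reward would tend to $1$. By Pinsker's inequality and (E2), $N_3(t)=O(\ell_t)$. So action 1 is also played infinitely often, and all $\tau_i$ are finite. For large $j$, action 1 is never played in the $j$-th window. Both other actions have gap $\frac14$, and bounded convergence concludes. ∎

The obstruction is an exact tie. For a class $\mathcal C$, let $\Gamma(\mathcal C)$ be the maximum of $\mu'r'$ over the models $(r',p')\in\mathcal M^0$ that agree with $M$ on $\mathcal Z^{**}$ and the laws $\mu'$ on $\mathcal C$ that are stationary for $p'$.

**Proposition 12.** *Assertion 3 of Theorem 6 holds without* (I3) *if $\mathcal M^0$ is convex and $\Gamma(\mathcal C)\ne g^*$ for every sub-optimal class $\mathcal C$.*

*Proof.* The inequalities (5) do not use (I3), so only STEP 3 of Section 4.4 needs a new argument. We keep its notation. Suppose that, for infinitely many $i$, the same sub-optimal class $\mathcal C$ of $\pi_t$ has no witness. Passing to a subsequential limit in $\mu\tilde r_t\ge g^*$ gives $\Gamma(\mathcal C)\ge g^*$. So $\Gamma(\mathcal C)\ge\tilde g_\sigma+c$ for some $c>0$ and all large $i$.

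Let $(r',p')$ attain $\Gamma(\mathcal C)$. By (1), some $z=(s,a)\in\mathcal C$ satisfies
$$r'(z)+p'(z)\tilde h_\sigma-\tilde h_\sigma(s)\ge\tilde g_\sigma+c.$$
This pair is not optimal, because $M\in\mathcal M(\sigma)$. Let $n=N_z(\sigma)$. By (5) and convexity, the mixture
$$e^{-1/n}\big(\tilde r_t(z),\tilde p_t(z)\big)+(1-e^{-1/n})\big(r'(z),p'(z)\big)$$
belongs to $\mathcal Q_z(\sigma)$. Equation (2) then gives $\psi(z)\le\tilde g_\sigma-c/n$. On the rest of $\mathcal C$, we still have $\psi\le\tilde g_\sigma+\eta$.

The estimate of $1-x$ in STEP 2 applies equally to the transition probabilities of non-optimal pairs, and $\tilde p_t\to p$ on optimal pairs. So every true transition of $\mathcal C$ has probability at least $\sigma^{-o(1)}$ under $\tilde p_t$. By irreducibility, $\mu(z)\ge\sigma^{-o(1)}$. Averaging $\psi$ as in (6) gives $g^*\le g^*+2\eta-\sigma^{-o(1)}$, a contradiction. ∎
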